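# Backup Allocation in One Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *backup allocation* problem we are given a primary network inside an undirected, uncapacitated base network with linear edge costs. We must reserve backup capacity so that, whenever at most $k$ primary or backup edges fail, each failed primary edge can be replaced by a single path between its endpoints. Chekuri, Gupta, Kumar, Naor, and Raz gave a $4\mathrm{e}k \simeq 10.87k$ approximation for this problem by a chain of three reductions.

We give a shorter, direct proof of the same ratio. The algorithm is one loop over decreasing capacity thresholds, with one ordinary Steiner network computation per threshold. Each computation repairs whatever the previous one left unprotected. As in the original proof, the one external approximation result used is Jain's 2-approximation for Steiner network design.

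**Key Words.** Network design, Link failure, Local restoration, Steiner network, Approximation algorithm.

## 1. Introduction

A network can recover quickly from a link failure if capacity for a detour around the link has been reserved in advance. Since few links fail at once, different detours can share their reservations. Finding the cheapest way to share them is the backup allocation problem of Chekuri et al. [4].

Two features separate this problem from ordinary Steiner network design. First, an edge cannot be its own detour, although it may lie on the detours of other edges. Second, primary edges have different capacities, and their traffic cannot be split. The proof in [4] handles these features separately. It solves a *constrained* Steiner network problem by one Steiner network computation followed by a second one that repairs it. It then uses this to solve the uniform capacity problem, and finally reduces general capacities to uniform ones.

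Our observation is that one mechanism handles both features. We sweep through the primary capacities from large to small and ask only for ordinary edge-disjoint paths. A round fails to protect one of its edges only if it buys that very edge. The next round, which has to be run anyway for the smaller capacities, corrects this by asking for one more path. The constrained problem and the uniform problem therefore never have to be solved.

### 1.1. *Models and Results*

The model is that of [4]. The *base network* is an undirected graph $G=(V,E)$. Any amount of capacity can be reserved on an edge $a$, at cost $c_a\ge 0$ per unit. We are given a nonempty set $E^p\subseteq E$ of *primary* edges with capacities $u^p(e)>0$, and an integer $k\ge1$. All numbers in the input are rational.

A solution is a set $E^b\subseteq E$ with capacities $u^b$, and its cost is $\sum_{a\in E^b}c_a u^b(a)$. It is *feasible* if, for every $F\subseteq E^p\cup E^b$ with $|F|\le k$, each $e\in F\cap E^p$ can be given a path $P_F(e)\subseteq E^b\setminus F$ between its endpoints so that

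$$
\sum_{e\in F\cap E^p:\ a\in P_F(e)}u^p(e)\ \le\ u^b(a)\qquad\text{for all } a\in E^b .
$$

The sets $E^p$ and $E^b$ may overlap, and a failed edge is lost in both roles. We assume that a feasible solution exists and write $\mathsf{OPT}$ for the optimal cost. For an edge set $A$ we write $c(A)=\sum_{a\in A}c_a$. The upright $\mathrm{e}$ denotes Euler's number.

We prove that there is a deterministic polynomial-time $4\mathrm{e}k$-approximation in this model, for every $k$. This is Theorem 3.3 of [4], and also Theorem 3.3 below. A single run of our loop with fixed thresholds already gives ratio $13.5k$. The corresponding bound in [4, Lemma 3.2] is $16k$.

### 1.2. *Related Work*

The closest work is [4], which contains the only earlier proof of the theorem that we know. We take three ideas from it:

- raising the requirement of a purchased primary edge by one;
- multiplying capacities by $k$;
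- using geometric thresholds with a random offset.

The offset technique is older [6], [9], and is also known as randomized doubling [5]. Charikar et al. [3] applied it to multicast trees with several rates. Processing levels from the top down, with earlier purchases made free, is a known method for such trees [8], [1]. A two-stage method similar to that of [4] is used for flexible graph connectivity by Boyd et al. [2].

Our contribution is to let the round for one threshold serve as the repair step for the previous threshold. This removes the two intermediate problems of [4] and the decomposition of the optimum into rounded solutions. It does not improve the ratio $4\mathrm{e}k$, and it does not remove the use of Jain's theorem. No result of [4] is assumed.

### 1.3. *Paper Organization*

Section 2 states Jain's theorem in the form we need. Section 3 contains the algorithm and its analysis.

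## 2. Steiner Network Problem

An instance of *Steiner network design* (SND) consists of an undirected multigraph with nonnegative rational edge costs, and integer requirements on pairs of vertices. An edge set *meets* the requirements if it contains, between each pair, at least the required number of edge-disjoint paths. Each edge may be chosen at most once.

**THEOREM 2.1 (Jain [7]).** *There is a deterministic polynomial-time algorithm that, given a feasible instance of SND, finds an edge set that meets the requirements and costs at most twice the minimum.*

To *augment* an edge set $H$, we run this algorithm with the costs of the edges in $H$ set to zero, and add its output to $H$. The resulting set $H'\supseteq H$ meets the requirements, and

$$
c(H'\setminus H)\le 2c(A)\quad\text{for every } A\subseteq E \text{ such that } H\cup A \text{ meets the requirements.}\tag{2.1}
$$

## 3. Backup Allocation

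The algorithm has two parameters, a base $b>1$ and an offset $s>0$. For $i\in\mathbb Z$ let

$$
t_i=s\,b^{-i},\qquad D_i=\{e\in E^p \mid u^p(e)>t_i\}.
$$

The thresholds $t_i$ decrease with $i$, so the sets $D_i$ grow. The *class* of $e\in E^p$ is the index $j$ with $t_j<u^p(e)\le t_{j-1}$. Let $f$ and $\ell$ be the smallest and largest classes that occur.

Start with $H_{f-1}=\emptyset$, and do the following in rounds $i=f,\dots,\ell+1$.

- For each $e\in D_i$, require $k+1$ edge-disjoint paths between the endpoints of $e$ if $e\in H_{i-1}$, and $k$ such paths otherwise.
- Augment $H_{i-1}$ to a set $H_i$ that meets these requirements.
- Reserve capacity $k\,t_{i-2}$ on each edge of $H_i\setminus H_{i-1}$.

The output is $E^b=H_{\ell+1}$. If parallel primary edges impose different requirements on the same pair, the larger one applies.

Fix an optimal solution with capacities $u^*$, taken to be zero on the edges it does not use. Let $A_i=\{a\in E\mid u^*(a)>t_i\}$.

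**LEMMA 3.1.** *The SND instance of round $i$ is feasible, and $c(H_i\setminus H_{i-1})\le 2c(A_i)$.*

**PROOF.** Let $e\in D_i$. We claim that $A_i\setminus\{e\}$ contains $k$ edge-disjoint paths between the endpoints of $e$. If not, Menger's theorem gives a set $F\subseteq A_i\cup\{e\}$, with $e\in F$ and $|F|\le k$, such that $A_i\setminus F$ does not connect these endpoints. But when $F$ fails, the optimal solution restores $e$ on a path that avoids $F$ and whose edges have capacity at least $u^p(e)>t_i$. This path lies in $A_i\setminus F$, a contradiction.

If $e\in H_{i-1}$, then $e$ itself is one more path. Hence $H_{i-1}\cup A_i$ meets the requirements, and (2.1) applies. □

**LEMMA 3.2.** *The output is a feasible backup network.*

**PROOF.** Let a set $F$ with $|F|\le k$ fail, and let $e\in F\cap E^p$ have class $j$. There are two cases.

- If $e\notin H_j$, then $F$ contains at most $k-1$ edges of $H_j$, so it misses one of the $k$ paths provided for $e$ in round $j$.
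- If $e\in H_j$, then round $j+1$ provides $k+1$ paths for $e$, and $F$ misses one of them.

In both cases we obtain a path $P_F(e)\subseteq H_{j+1}\setminus F$. Each of its edges was bought in some round $i\le j+1$, and so has capacity $k\,t_{i-2}\ge k\,t_{j-1}\ge k\,u^p(e)$. Thus each failed primary edge uses at most a $1/k$ fraction of the capacity of any edge, and at most $k$ edges have failed. □

**THEOREM 3.3.** *For undirected, uncapacitated base networks with linear edge costs, backup allocation against $k$ edge failures has a deterministic polynomial-time $4\mathrm{e}k$-approximation algorithm.*

**PROOF.** Since $t_{i-2}=b^2t_i$, Lemma 3.1 bounds the cost of the output by

$$
\sum_{i=f}^{\ell+1} k\,b^2t_i\cdot 2c(A_i)\;=\;2kb^2\sum_{a\in E}c_a\sum_{\substack{f\le i\le \ell+1\\ t_i<u^*(a)}}t_i .\tag{3.1}
$$

Take $s=b^{\theta}$ with $\theta$ uniform in $[0,1)$. As $\theta$ ranges over $[0,1)$ and $i$ over $\mathbb Z$, the exponent of $t_i=b^{\theta-i}$ covers the real line exactly once. Hence, for every $y>0$,

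$$
\mathbb E\sum_{i\in\mathbb Z:\ t_i<y}t_i\;=\;\int_{-\infty}^{\log_b y}b^x\,dx\;=\;\frac{y}{\ln b}.\tag{3.2}
$$

The expected cost is therefore at most $(2kb^2/\ln b)\,\mathsf{OPT}$. For $b=\sqrt{\mathrm e}$ this equals $4\mathrm{e}k\,\mathsf{OPT}$.

To remove the randomness, start from any $s$ and decrease it until some threshold equals a primary capacity. No class changes, so the same edges are bought in the same rounds, and the reserved capacities do not increase. After renumbering the thresholds, $s$ is itself a primary capacity. It thus suffices to try $s=u^p(e)$ for each $e\in E^p$ and keep the cheapest output.

Let $u^p_{\min}$ and $u^p_{\max}$ be the smallest and largest primary capacities. Each run has at most $3+\log_b(u^p_{\max}/u^p_{\min})$ rounds, which is polynomial in the input size. Section 3.1 shows that $b$ can be taken rational at no loss. □

For a single run with $s=1$ and $b=3/2$, the inner sum in (3.1) is a geometric sum of at most $3u^*(a)$. This gives the ratio $2k\cdot\frac94\cdot3=13.5k$ mentioned in Section 1.1.

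### 3.1. *Rational Arithmetic*

This subsection is needed only to avoid computing with $\sqrt{\mathrm e}$. Let $\eta=u^p_{\min}/(4u^p_{\max})$. Choose a rational $b>1$ of polynomial bit length with $\mathrm e\le b^2\le(1+\eta)\mathrm e$, and note that $b^2<4$.

Every threshold in (3.1) satisfies

$$
\eta\,u^p_{\max}\;\le\; u^p_{\min}/b^2\;\le\; t_i\;<\;u^p_{\max}.
$$

Restricting the integral in (3.2) to this range bounds it by

$$
\frac{\max\{0,\ \min(y,u^p_{\max})-\eta\,u^p_{\max}\}}{\ln b}\;\le\;\frac{(1-\eta)\,y}{\ln b}.
$$

Since $\ln b\ge\frac12$, the ratio is at most $4\mathrm{e}k(1+\eta)(1-\eta)\le4\mathrm{e}k$. With this $b$ and with $s=u^p(e)$, all numbers used by the algorithm are rational and of polynomial length.

## 4. Conclusions

The $4\mathrm{e}k$ bound for backup allocation follows from one sweep of ordinary Steiner network computations. The factor $2$ comes from Jain's theorem, the factor $k$ from simultaneous failures, and the factor $2\mathrm e=\min_{b>1}b^2/\ln b$ from protecting each edge one round late. The analysis uses only the fact that the optimum can restore each failed edge individually. Can the loads caused by simultaneous failures be used to reduce the dependence on $k$?
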